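\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Too many baskets: increasing failure rates, the core, and higher correlation inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey, Sahi and Wang showed that it pays to merge shipments when output is a product of increasing functions of random deliveries. We ask whether concentration remains best when each venture must be undertaken several times, so that shipments overlap and cannot be merged. In their all-or-nothing model it need not be. We prove that it is best if the functions are also log-concave and the yields (a) are independent with increasing failure rates, (b) have a log-concave FKG density, or (c) are nonsingular Gaussian with nonnegative covariances. For i.i.d.\ nonnegative yields, an increasing failure rate is also necessary if this is to hold for any number of suppliers.

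The key result is a fractional Harris inequality, which says that a cooperative game has a nonempty core. It generates all the multiplicative correlation inequalities valid in this class of models. From it we deduce Sahi's conjectured higher correlation inequalities, of every order and in every dimension, for nonnegative increasing quasi-concave functions under the laws (a), (b) and (c).

\bigskip

\textbf{Keywords:} Harris inequality, Sahi's conjecture, increasing failure rate, log-concavity, concentrating risk, core, totally balanced game.

\medskip

\textbf{Mathematics Classification -- MSC2020:} 60E15, 91A12, 52A40, 91B38.

\section*{Introduction}

\begin{quotation}
{\small ``My ventures are not in one bottom trusted, nor to one place.'' --- W. Shakespeare (The Merchant of Venice)}

{\small ``It is trying to carry too many baskets that breaks most eggs in this country.'' --- A. Carnegie (The Road to Business Success, 1885)}
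\end{quotation}

When is it best to concentrate risk? Dubey, Sahi and Wang \cite{DSW} study this question for payoffs that are products of increasing functions, and show that merging two baskets never hurts. But take two eggs of each of three colors, and require eggs of the same color to travel apart. We can use two baskets, $\{1,2,3\}$ and $\{1,2,3\}$, or three, $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. No sequence of mergers leads from the second packing to the first, and in the model of \cite{DSW} the three baskets can indeed be better. Our aim is to find out when concentration beats every such packing.

Let $X$ be a random vector of yields in $\R^d$, let $F_k$, for $k$ in a finite set $K$, be nonnegative increasing functions, and put $m(B)=\Ex\prod_{k\in B}F_k(X)$. Concentration is best precisely when
\begin{equation}\label{=main}
m(B_1)\,m(B_2)\cdots m(B_N)\le m(K)^r
\end{equation}
for all subsets $B_1,\dots,B_N$ of $K$ that cover each element exactly $r$ times. For $r=1$ and independent yields this is the Harris inequality \cite{Harris}. The first new case says, for three events, that
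\[
\Pb(A_1\cap A_2)\,\Pb(A_1\cap A_3)\,\Pb(A_2\cap A_3)\le \Pb(A_1\cap A_2\cap A_3)^2 .
\]

Theorem \ref{th:main} establishes \eqref{=main} for increasing \emph{log-concave} functions, such as Cobb--Douglas factors and indicators of convex increasing sets, under three kinds of laws. These are independent yields with increasing failure rates, log-concave densities satisfying the FKG condition, and nonsingular Gaussians with nonnegative covariances. We call these laws \emph{regular}. The first condition is exact: by Proposition \ref{p:nec}, every law on $[0,\infty)$ without an increasing failure rate gives an example, with i.i.d.\ yields, in which three baskets beat two.

The theorem has a game-theoretic meaning. Under its hypotheses the value of the single basket can be shared so that no coalition gains by leaving (Proposition \ref{p:core}). It is also complete: every inequality between products of powers of the $m(B)$ that holds throughout this class follows from instances of \eqref{=main} (Proposition \ref{p:complete}).

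Our main application is to a conjecture of Sahi \cite{Sahi}, which grew out of work of Richards \cite{Richards} and extends the FKG inequality \cite{FKG} from two functions to $n$. To our knowledge it is unresolved even for three functions and a product measure; see Kahn \cite{Kahn}. Sahi proved it on $\{0,1\}^2$, and for a subclass of functions on $\{0,1\}^d$ with a product measure. Lieb and Sahi \cite{LS} proved it on the unit square, and on the unit cube in $\R^d$ when all level sets are boxes. We show that Sahi's inequalities are a formal consequence of \eqref{=main}. This proves them for all $n$ and $d$ when the level sets are \emph{arbitrary convex increasing sets} and the law is regular (Theorem \ref{th:sahi}). The same argument gives a short proof of the theorem for the square. We do not settle the conjecture in general.

The tools we use are classical. Lemma \ref{l:sort} combines the Pr\'ekopa--Leindler inequality (see \cite{Gardner}) with the many-function form \cite{AK,RS} of the Ahlswede--Daykin theorem \cite{AD}; related combinations and extensions appear in \cite{CM,HKS,MMR}. The Gaussian case uses Borell's stochastic method \cite{Borell,CM}, and for $r=1$ it is contained in Pitt's theorem \cite{Pitt}. The passage from \eqref{=main} to the core is due to Bondareva \cite{Bondareva} and Shapley \cite{Shapley67}, and for deterministic markets the link between concavity and the core is due to Shapley and Shubik \cite{SS}. Gladkov \cite{Gladkov} has a different strengthening of the Harris inequality, for events with equal pairwise intersections, which needs no convexity.

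Throughout, functions and sets are Borel, $\R^d$ is ordered coordinatewise, ``increasing'' is meant weakly, and all the $m(B)$ are assumed finite. A function $F\ge0$ is \emph{log-concave} if $F(\lambda x+(1-\lambda)y)\ge F(x)^\lambda F(y)^{1-\lambda}$ for $0<\lambda<1$. It is \emph{quasi-concave} if its level sets $\{F>s\}$ are convex. Functions given on the positive orthant are extended by zero.

\section{Example 1: Production with random yields}\label{s:prod}

An entrepreneur has a set $K$ of processes, each of which must be run on $r$ different days. Every day, each of her $d$ suppliers sends one pooled shipment for that day's processes. The \emph{yield} $X_h$ measures how much of supplier $h$'s shipment is usable, and the vector $X=(X_1,\dots,X_d)$ is drawn independently each day from a fixed law. A run of process $k$ multiplies her output by $F_k(X)$. In the Cobb--Douglas case
\[
F_k(x)=\Big(\sum\nolimits_h w_{kh}x_h\Big)^{\alpha_k},\qquad w_{kh}\ge0,\quad \alpha_k>0,
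\]
which is increasing and log-concave.

She must commit in advance to an \emph{$r$-schedule} of $K$. This is a list $B_1,\dots,B_N$ of nonempty subsets of $K$ such that each $k$ belongs to exactly $r$ of them, $B_j$ being the set of processes run on day $j$. Her expected output is $m(B_1)\cdots m(B_N)$. The \emph{concentrated} schedule consists of $r$ copies of $K$, and \eqref{=main} says that it is optimal.

\bigskip

\emph{Should she use the concentrated schedule?}

\bigskip

Not always. Suppose, as in \cite{DSW}, that the yields are \emph{all-or-nothing}, meaning independent with values in $\{0,1\}$. Take three suppliers with $\Pb(X_h=1)=p$, and let
\[
F_1=x_2+x_3,\qquad F_2=x_1+x_3,\qquad F_3=x_1+x_2,\qquad r=2 .
\]
The concentrated schedule gives $(6p^2+2p^3)^2\le 64p^4$. The schedule $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ gives $(p+3p^2)^3\ge p^3$, which is larger when $0<p<1/64$.

The cause lies in the shape of the risk. A real random variable $Y$ has an \emph{increasing failure rate} (is IFR) if $t\mapsto\Pb(Y\ge t)$ is log-concave \cite{BP}. Uniform, exponential and normal variables are IFR, while a nonconstant all-or-nothing yield is not.

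\begin{proposition}\label{p:ifr}
If the yields are independent and IFR, and the $F_k$ are increasing and log-concave, then the concentrated schedule is optimal.
\end{proposition}

\begin{proof}
This is case (a) of Theorem \ref{th:main} in Section \ref{s:proofs}.
\end{proof}

\begin{proposition}\label{p:nec}
Let $\nu$ be a law on $[0,\infty)$ that is not IFR. Then for some $d$ there are closed convex increasing sets $A_1,A_2,A_3\subseteq\R^d$ such that, under $\nu^{\otimes d}$,
\[
\Pb(A_1\cap A_2)\,\Pb(A_1\cap A_3)\,\Pb(A_2\cap A_3)>\Pb(A_1\cap A_2\cap A_3)^2 .
\]
\end{proposition}

\begin{proof}
See Section \ref{ss:nec}.
\end{proof}

Thus, for i.i.d.\ nonnegative yields, concentration is optimal for every number of suppliers and all increasing log-concave $F_k$ \emph{if and only if} the yields are IFR.

\section{Example 2: Corporate merger with correlated voters}

A set $K$ of companies wish to merge. Each must obtain its shareholders' approval at $r$ different meetings, and one rejection ends the project. Any group of companies may hold a joint meeting. At a meeting, the support offered by shareholders of class $h$ is a random number $X_h$, and company $k$ obtains approval if $X$ lies in a convex increasing set $A_k$. For instance, $A_k$ may be defined by one or more weighted majority rules $\sum_h w_hx_h\ge q$. Different meetings are independent, so with $F_k=1_{A_k}$ an $r$-schedule succeeds with probability $m(B_1)\cdots m(B_N)$.

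Within one meeting, however, the classes of shareholders hear the same arguments, and their votes are likely to be correlated.

\bigskip

\emph{Should the companies hold all their meetings jointly?}

\bigskip

A density $\rho$ on $\R^d$ satisfies the \emph{FKG condition} if $\rho(x)\rho(y)\le\rho(x\vee y)\rho(x\wedge y)$ for all $x,y$. Economists call this affiliation.

\begin{proposition}\label{p:dep}
Suppose that $X$ has a log-concave density satisfying the FKG condition, or is Gaussian with a nonsingular covariance matrix whose entries are nonnegative. If the $F_k$ are increasing and log-concave, then the concentrated schedule is optimal.
\end{proposition}

\begin{proof}
These are cases (b) and (c) of Theorem \ref{th:main} in Section \ref{s:proofs}.
\end{proof}

The Gaussian case is not contained in the other. For a Gaussian density the FKG condition requires the inverse covariance matrix to have nonpositive off-diagonal entries, which is a stronger demand when $d\ge3$.

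\section{Example 3: Military tactics with two sites}

An army must disable each of a set $K$ of networks on $r$ different nights, the networks being repaired by day. All hubs lie at two sites. On a given night, the weapons meant for that night's networks are fired together, and cause independent amounts of damage $X_1,X_2$ at the two sites. An attack on network $k$ succeeds if $(X_1,X_2)$ lies in an increasing set $A_k$. Nights are independent, and every scheduled attack must succeed. The army knows nothing more about the sets or the laws of the damage.

\bigskip

\emph{Can it choose a best schedule without further information?}

\begin{proposition}\label{p:two}
Let $d=2$, let $X_1,X_2$ be independent with arbitrary laws, and let the $F_k$ be indicators of arbitrary increasing sets. Then the concentrated schedule is optimal.
\end{proposition}

\begin{proof}
See Section \ref{ss:two}.
\end{proof}

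This fails with three sites. For the events $\{F_k\ge1\}$ in the example of Section \ref{s:prod}, three nights succeed with probability at least $p^3$, and two with probability at most $9p^4$.

\section{A cooperative game}

We first give a name to the laws of Examples 1 and 2.

\begin{definition}
A random vector $X$ in $\R^d$ is \emph{regular} if one of the following holds:
\begin{enumerate}
\item[(a)] its coordinates are independent and IFR;
\item[(b)] it has a log-concave density satisfying the FKG condition;
\item[(c)] it is Gaussian, with a nonsingular covariance matrix whose entries are nonnegative.
\end{enumerate}
\end{definition}

Now let each process belong to a different agent. A coalition $B$ that ships on its own earns the factor $m(B)$. If $m(K)>0$ then every $m(B)$ is positive, and $v=\log m$ is a \emph{game}, that is, a real function on the subsets of $K$ with $v(\emptyset)=0$.

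Recall that a game is \emph{superadditive} if $v(B\cup C)\ge v(B)+v(C)$ for disjoint $B,C$. Its \emph{core} consists of the vectors $x\in\R^K$ with $\sum_{k\in B}x_k\ge v(B)$ for all $B$, and with equality for $B=K$. The game is \emph{totally balanced} if its restriction to each nonempty subset of $K$ has a nonempty core. The Harris inequality gives superadditivity, so that the single basket is efficient. A nonempty core makes it stable as well.

\begin{proposition}\label{p:core}
If $X$ is regular, the $F_k$ are increasing and log-concave, and $m(K)>0$, then $\log m$ is totally balanced. In particular there are shares $c_k>0$ such that
\[
\prod\nolimits_{k\in K}c_k=m(K),\qquad \prod\nolimits_{k\in B}c_k\ge m(B)\quad\text{for all }B\subseteq K .
\]
\end{proposition}

\begin{proof}
See Section \ref{ss:core}.
\end{proof}

The next result shows that nothing more can be said in multiplicative terms. A \emph{multiplicative inequality} is one of the form $\prod_B m(B)^{a_B}\le1$, with fixed real exponents $a_B$. In testing it we consider only models with $m(K)>0$.

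\begin{proposition}\label{p:complete}
\emph{(i)} A multiplicative inequality holds for all regular $X$, in all dimensions, and all increasing log-concave $F_k$ if and only if it is a product of nonnegative powers of the inequalities \eqref{=main}, written for subsets of $K$.

\emph{(ii)} The same is true with all-or-nothing yields in place of regular ones, if only the inequalities with $r=1$ are used.
\end{proposition}

\begin{proof}
See Section \ref{ss:complete}.
\end{proof}

\section{Higher correlation inequalities}

For a function $m$ on the subsets of $K$ and a nonempty $S\subseteq K$, put
\begin{equation}\label{=e}
e(S)=\sum_{\pi}(-1)^{|\pi|-1}\prod_{B\in\pi}(|B|-1)!\,m(B),
\end{equation}
where $\pi$ runs over the partitions of $S$. If $K=\{1,\dots,n\}$ and $m(B)=\Ex\prod_{k\in B}f_k(X)$, then $e(K)$ is Sahi's functional $E_n(f_1,\dots,f_n)$. Thus $E_2$ is the covariance, and
\[
E_3(f,g,h)=2\Ex(fgh)-\Ex f\,\Ex(gh)-\Ex g\,\Ex(fh)-\Ex h\,\Ex(fg)+\Ex f\,\Ex g\,\Ex h .
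\]
Sahi \cite{Sahi} conjectured that $E_n\ge0$ for nonnegative increasing functions under the FKG condition. Although \eqref{=e} is an alternating sum, its sign is controlled by the core.

\begin{proposition}\label{p:formal}
Let $m$ be any nonnegative function on the subsets of $K$. Suppose that $m(B_1)\cdots m(B_N)\le m(S)^r$ for every nonempty $S\subseteq K$, every $r\ge1$, and every $r$-schedule of $S$. Then $e(S)\ge0$ for every nonempty $S\subseteq K$.
\end{proposition}

\begin{proof}
See Section \ref{ss:formal}.
\end{proof}

\begin{theorem}\label{th:sahi}
Let $f_1,\dots,f_n$ be nonnegative increasing functions on $\R^d$ such that $\prod_{k\in B}f_k(X)$ is integrable for every $B$. Then $E_n(f_1,\dots,f_n)\ge0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $X$ is regular and the $f_k$ are quasi-concave;
\item[(ii)] $d=2$ and $X_1,X_2$ are independent.
\end{enumerate}
\end{theorem}

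\begin{proof}
See Section \ref{ss:sahi}.
\end{proof}

Case (ii) is equivalent to the theorem of Lieb and Sahi for the square \cite[Theorem 3.7]{LS}. Case (i) contains their theorem for boxes \cite[Theorem 3.5]{LS}, after reversing the order. It also covers Gaussian laws that violate the FKG condition. By multilinearity it extends to finite sums of nonnegative increasing quasi-concave functions.

\section{Proofs}\label{s:proofs}

The following result underlies Examples 1 and 2.

\begin{theorem}\label{th:main}
Let $X$ be regular, and let $F_k:\R^d\to[0,\infty)$, $k\in K$, be increasing and log-concave. Then $m(B_1)\cdots m(B_N)\le m(K)^r$ for every $r$-schedule $B_1,\dots,B_N$ of $K$.
\end{theorem}

The idea is to turn $N$ days into $r$. We keep the $r$ best deliveries of each supplier and replace them by their average. The next lemma controls the effect of such an operation on integrals. Given $x_1,\dots,x_N\in\R^d$, let $x^{(1)}\ge\dots\ge x^{(N)}$ be the vectors obtained by sorting each coordinate separately. In the lemma, $x(h)$ denotes coordinate $h$ of $x$.

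\begin{lemma}\label{l:sort}
Let $W_1,\dots,W_d$ be doubly stochastic $N\times N$ matrices. For $x_1,\dots,x_N\in\R^d$ define $y_1,\dots,y_N\in\R^d$ by
\[
y_i(h)=\sum\nolimits_j W_h(i,j)\,x^{(j)}(h).
\]
Let $f_1,\dots,f_N,g_1,\dots,g_N$ be nonnegative bounded functions with bounded support. If $\prod_jf_j(x_j)\le\prod_ig_i(y_i)$ for all $x_1,\dots,x_N$, then $\prod_j\int f_j\le\prod_i\int g_i$.
\end{lemma}

\begin{proof}
We adapt the usual quantile proof of the Pr\'ekopa--Leindler inequality \cite{Gardner}. First let $d=1$ and $W=W_1$. We may assume that each $I_j=\int f_j$ is positive. Let $\Phi_j$ be the distribution function of the density $f_j/I_j$, and let $x_j(t)=\min\{s:\Phi_j(s)\ge t\}$ for $0<t<1$. This function is increasing and carries Lebesgue measure to that density. Hence, for almost every $t$, it is differentiable at $t$ and $\Phi_j'=f_j/I_j$ at $x_j(t)$. Differentiating $\Phi_j(x_j(t))=t$ gives
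\[
f_j(x_j(t))\,x_j'(t)=I_j\qquad\text{for almost every }t .
\]

The sorted functions $x^{(j)}(t)$, and hence the $y_i(t)$, are also increasing. Fix $t$ at which all the $x_j$ and $x^{(j)}$ are differentiable. A single permutation sorts the $x_j$ along some sequence decreasing to $t$, and by continuity it sorts them at $t$. So the derivatives of the $x^{(j)}$ at $t$ are a permutation of those of the $x_j$. Since $W$ is doubly stochastic, the inequality of arithmetic and geometric means gives
\[
\prod_i y_i'\ge\prod_i\prod_j\big((x^{(j)})'\big)^{W(i,j)}=\prod_jx_j' .
\]
Put $G_i(t)=g_i(y_i(t))\,y_i'(t)$. By the hypothesis, $\prod_iG_i\ge\prod_jI_j$ almost everywhere. Also $\int_0^1G_i\le\int g_i$, because the image of the measure $y_i'(t)\,dt$ under the increasing map $y_i$ gives each interval at most its length. H\"older's inequality now yields
\[
\prod_i\int g_i\ \ge\ \prod_i\int_0^1G_i\ \ge\ \Big(\int_0^1\prod_iG_i^{1/N}\Big)^N\ \ge\ \prod_jI_j .
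\]

For $d>1$ we use induction. Fixing the last coordinates of the $x_j$ fixes those of the $y_i$, and the resulting sections satisfy the hypothesis in dimension $d-1$. So the integrals of the sections, as functions of the last coordinate, satisfy the hypothesis in dimension one with the matrix $W_d$.
\end{proof}

For the Gaussian case we need a substitute for sorting.

\begin{lemma}\label{l:drift}
Let $M$ be an invertible $d\times d$ matrix such that $MM^T$ has nonnegative entries, and let $B_1,\dots,B_N$ be an $r$-schedule of $K$. Given $u_1,\dots,u_N\in\R^d$, put $a_k=\frac1r\sum_{j:k\in B_j}u_j$, and let $u$ be the shortest vector with $Mu\ge Ma_k$ for all $k$. Then $u$ depends continuously on $u_1,\dots,u_N$, and $r|u|^2\le\sum_j|u_j|^2$.
\end{lemma}

\begin{proof}
The feasible set is $c+\Gamma$, where $c=M^{-1}\bigvee_kMa_k$ and $\Gamma=M^{-1}[0,\infty)^d$. Thus $u$ is $c$ plus the projection of $-c$ on the closed convex cone $\Gamma$, which proves continuity.

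By the Kuhn--Tucker conditions there are vectors $\lambda_k\ge0$ such that, with $w_k=M^T\lambda_k$,
\[
u=\sum\nolimits_kw_k,\qquad \langle w_k,u-a_k\rangle=0\quad\text{for all }k .
\]
We have $\langle w_k,w_l\rangle=\lambda_k^TMM^T\lambda_l\ge0$, and each pair $k,l$ lies in at most $r$ of the $B_j$. So the vectors $z_j=\sum_{k\in B_j}w_k$ satisfy $\sum_j|z_j|^2\le r|u|^2$. Therefore
\[
r|u|^2=r\sum_k\langle w_k,a_k\rangle=\sum_j\langle z_j,u_j\rangle\le\big(r|u|^2\big)^{1/2}\Big(\sum_j|u_j|^2\Big)^{1/2},
\]
which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For a constant $L>0$, the function $\min(F_k,L)$ is increasing and log-concave. By monotone convergence we may thus assume that the $F_k$ are bounded, and then, by homogeneity, that $F_k\le1$. Write $F_B=\prod_{k\in B}F_k$. We begin with case (b).

\smallskip

\emph{Case (b).} The density $\rho$ is bounded, as is every log-concave density. Take $x_1,\dots,x_N\in\R^d$ and put
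\[
y=\tfrac1r\big(x^{(1)}+\dots+x^{(r)}\big).
\]
The vectors can be sorted by finitely many steps, each replacing a pair by its join and meet. Hence the FKG condition, followed by log-concavity, gives
\begin{equation}\label{=rho}
\prod_j\rho(x_j)\le\prod_j\rho(x^{(j)})\le\rho(y)^r\prod_{j>r}\rho(x^{(j)}).
\end{equation}
The vector $y$ dominates the average of any $r$ of the $x_j$. Since $F_k$ is increasing and log-concave, $\prod_{j:k\in B_j}F_k(x_j)\le F_k(y)^r$. Multiplying over $k$, we get
\begin{equation}\label{=F}
\prod_jF_{B_j}(x_j)\le F_K(y)^r .
\end{equation}
Let every $W_h$ be the matrix that averages the first $r$ entries and fixes the rest. For a cube $R$, put
\[
f_j=F_{B_j}\,\rho\,1_R,\qquad g_i=F_K\,\rho\,1_R\quad(i\le r),\qquad g_i=\rho\,1_R\quad(i>r).
\]
If all the $x_j$ lie in $R$, then so do $y$ and the $x^{(j)}$. Thus \eqref{=rho} and \eqref{=F} give the hypothesis of Lemma \ref{l:sort}. As $R$ increases to $\R^d$, its conclusion becomes \eqref{=main}.

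\smallskip

\emph{Case (a).} The function $\Lambda_h(t)=-\log\Pb(X_h\ge t)$, with values in $[0,\infty]$, is convex, increasing and left-continuous. It tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. So
\[
\phi_h(s)=\max\{t:\Lambda_h(t)\le s\},\qquad s>0,
\]
is finite, increasing and concave, and $\phi_h(s)\ge t$ if and only if $s\ge\Lambda_h(t)$. If $\xi_1,\dots,\xi_d$ are independent standard exponentials, it follows that $\phi(\xi)=(\phi_h(\xi_h))_h$ has the law of $X$. The functions $F_k\circ\phi$, extended by zero outside $(0,\infty)^d$, are increasing and log-concave. The density of $\xi$ is log-concave and satisfies the FKG condition, so case (b) applies.

\smallskip

\emph{Case (c).} We may assume that no $F_k$ vanishes identically. Then $V_k=-\log F_k$ is nonnegative, convex and decreasing. The functions $\inf_z\{V_k(x+z)+L|z|\}$ have the same properties and are Lipschitz. As $L\to\infty$ they converge to $V_k(x)$, except possibly on the boundary of the convex set $\{V_k<\infty\}$, which has probability zero. By bounded convergence we may assume that each $V_k$ is Lipschitz.

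Write $X=b+MZ_1$, where $(Z_t)$ is standard Brownian motion in $\R^d$ and $MM^T$ is the covariance matrix. We use the formula of Bou\'e--Dupuis \cite{BD} and Borell \cite{Borell}, in the form given in \cite[Lemmas 2.1 and 2.3]{CM}. It says that for a nonnegative Lipschitz function $V$,
\begin{equation}\label{=BD}
-\log\Ex\,e^{-V(Z_1)}=\inf_u\ \Ex\Big[V\Big(Z_1+\int_0^1u\,dt\Big)+\frac12\int_0^1|u|^2dt\Big],
\end{equation}
where $u$ ranges over progressively measurable processes with $\Ex\int_0^1|u|^2dt<\infty$.

Take any such processes $u_1,\dots,u_N$. Applying Lemma \ref{l:drift} at each time gives another such process $u$. Put
\[
Y_j=b+M\Big(Z_1+\int_0^1u_j\,dt\Big),\qquad Y=b+M\Big(Z_1+\int_0^1u\,dt\Big).
\]
For each $k$ we have $Y\ge\frac1r\sum_{j:k\in B_j}Y_j$, and so $rV_k(Y)\le\sum_{j:k\in B_j}V_k(Y_j)$. By \eqref{=BD} and Lemma \ref{l:drift},
\begin{align*}
-r\log m(K)&\le r\,\Ex\Big[\sum_{k\in K}V_k(Y)+\frac12\int_0^1|u|^2dt\Big]\\
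&\le\sum_j\Ex\Big[\sum_{k\in B_j}V_k(Y_j)+\frac12\int_0^1|u_j|^2dt\Big].
\end{align*}
By \eqref{=BD} again, the infimum of the last sum over $u_1,\dots,u_N$ is $-\sum_j\log m(B_j)$.
\end{proof}

We turn to the remaining statements.

\subsection{Proof of Proposition \ref{p:nec}}\label{ss:nec}

\begin{proof}
Let $\Lambda(t)=-\log\nu[t,\infty)$. This function is increasing and left-continuous, hence lower semicontinuous, and it vanishes for $t\le0$. Since $\nu$ is not IFR, $\Lambda$ is not convex on $[0,\infty)$. So on some compact interval in $[0,\infty)$ it is finite and exceeds its chord somewhere. The set where it exceeds that chord is open; let $(a,b)$ be a component. At $a$ and $b$ the function is at most the chord. Hence on $(a,b)$ it lies strictly above its chord over $[a,b]$. With $\sigma=\Lambda(a)+\Lambda(b)$, it follows that
\begin{equation}\label{=chord}
\Lambda(t)+\Lambda(a+b-t)>\sigma\quad(a<t<b),\qquad 2\Lambda(b)>\sigma .
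\end{equation}

For $y\in[0,\infty)^6$ let $I(y)$ be the sum of the values of $\Lambda$ at the six coordinates. The points
\[
z_1=(0,0,a,b,a,b),\qquad z_2=(a,b,0,0,b,a),\qquad z_3=(b,a,b,a,0,0)
\]
satisfy $I(z_k)=2\sigma$. For $\{i,j,k\}=\{1,2,3\}$, let $C_k$ be the set of vectors that dominate some point of the segment $[z_i,z_j]$. It is closed, convex and increasing, and $z_k\in C_i\cap C_j$. Every point of $C_1\cap C_2\cap C_3$ dominates a point of the compact set
\[
\Omega=\{w_1\vee w_2\vee w_3:\ w_1\in[z_2,z_3],\ w_2\in[z_1,z_3],\ w_3\in[z_1,z_2]\}.
\]

We claim that $I(y)>3\sigma$ for every $y=w_1\vee w_2\vee w_3$ in $\Omega$. Coordinates $2k-1$ and $2k$ of $w_k$ have the form $t$ and $a+b-t$, with $a\le t\le b$. By \eqref{=chord}, these two coordinates contribute at least $\sigma$ to $I(y)$, and strictly more unless $w_k$ is an endpoint of its segment. If all three $w_k$ are endpoints, then $y$ dominates two different points $z_i,z_j$, and $I(y)\ge I(z_i\vee z_j)=2\sigma+2\Lambda(b)>3\sigma$. This proves the claim.

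By left-continuity, we can lower all the positive coordinates of a point $y\in\Omega$ slightly to obtain $y'\ge0$ with $I(y')>3\sigma$. The orthant above $y'$ is a neighborhood of $y$ in $[0,\infty)^6$. By compactness there are $\delta>0$ and a finite number $J$ of such orthants, each with $I(y')\ge3\sigma+\delta$, that cover $\Omega$. They then cover $C_1\cap C_2\cap C_3$.

Now take $d=6q$, divide the coordinates into six groups of size $q$, and let $Y(x)\in\R^6$ list the minima of the groups. These minima are continuous, concave and increasing, so the sets $A_k=\{x:Y(x)\in C_k\}$ are closed, convex and increasing. Since $\Pb(Y(X)\ge y)=e^{-qI(y)}$, we have
\[
\prod_{i<j}\Pb(A_i\cap A_j)\ge e^{-6q\sigma},\qquad \Pb(A_1\cap A_2\cap A_3)^2\le J^2e^{-6q\sigma-2q\delta}.
\]
As $J$ and $\delta$ do not depend on $q$, the result follows for large $q$.
\end{proof}

\subsection{Proof of Proposition \ref{p:two}}\label{ss:two}

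\begin{proof}
Each $X_h$ has the law of an increasing function of a uniform variable. So we may assume that $X$ is uniform on $R=(0,1)^2$ and that the $A_k$ are increasing subsets of $R$. Write $A_B=\bigcap_{k\in B}A_k$. In Lemma \ref{l:sort}, let $W_1$ be the identity, and let $W_2$ reverse the first $r$ entries and fix the rest. (This reversal is familiar from the rounding of fractional vertex covers in bipartite graphs.) Put
\[
f_j=1_{A_{B_j}},\qquad g_i=1_{A_K}\quad(i\le r),\qquad g_i=1_R\quad(i>r).
\]

Suppose $x_j\in A_{B_j}$ for all $j$. Then all the $y_i$ lie in $R$. Let $i\le r$. At most $i-1$ of the $x_j$ exceed $y_i$ in the first coordinate, and at most $r-i$ exceed it in the second. So $y_i$ dominates $x_j$ for all but at most $r-1$ indices $j$. Each $A_k$ contains $x_j$ for at least $r$ indices, and therefore contains $y_i$. Thus the hypothesis of the lemma holds, and its conclusion is \eqref{=main}.
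\end{proof}

\subsection{Proof of Proposition \ref{p:core}}\label{ss:core}

The proposition follows from Theorem \ref{th:main}, applied to each subset of $K$, and the following form of the Bondareva--Shapley theorem \cite{Bondareva,Shapley67}.

\begin{lemma}\label{l:BS}
Let $m$ be a nonnegative function on the subsets of a nonempty finite set $S$, with $m(S)>0$. Suppose that $\prod_jm(B_j)\le m(S)^r$ for all $r$ and all $r$-schedules of $S$. Then there are $c_k>0$ with $m(B)\le\prod_{k\in B}c_k$ for all nonempty $B\subseteq S$, and with equality for $B=S$.
\end{lemma}

\begin{proof}
Let $B$ range over the nonempty sets with $m(B)>0$. Minimize $\sum_{k\in S}x_k$ subject to $\sum_{k\in B}x_k\ge\log m(B)$. By linear programming duality, the minimum equals the maximum of $\sum_B\theta_B\log m(B)$ over the polytope
\[
\theta_B\ge0,\qquad\sum\nolimits_{B\ni k}\theta_B=1\quad(k\in S).
\]
Each vertex is rational, and clearing its denominators gives a schedule. So the maximum is at most $\log m(S)$, and $\theta_S=1$ attains this value. Take $c_k=e^{x_k}$ for an optimal $x$.
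\end{proof}

\subsection{Proof of Proposition \ref{p:complete}}\label{ss:complete}

\begin{proof}
The ``if'' parts follow from Theorem \ref{th:main} and from the Harris inequality. For the converse, note that a game with a nonempty core satisfies the logarithmic form of \eqref{=main}. Together with the proof of Lemma \ref{l:BS}, this shows that the totally balanced games form a cone cut out by finitely many such inequalities, written for subsets of $K$. Those with $r=1$ cut out the superadditive games. By Farkas' lemma it therefore suffices to show that
\begin{equation}\label{=limit}
v=\lim_{s\to\infty}s^{-1}\log m_s
\end{equation}
for suitable models $m_s$ of the given kind, where $v$ is any totally balanced game in (i), and any superadditive game in (ii).

Choose $\kappa$ so large that $c(B)=\kappa|B|-v(B)$ is strictly increasing in $B$. Introduce one supplier for each nonempty $T\subseteq K$, with independent yields $X_T$. In (i) let $X_T$ be exponential with rate $sc(T)$. In (ii) let $X_T$ be all-or-nothing with $\Pb(X_T=1)=e^{-sc(T)}$. Put
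\[
A_k=\Big\{x:\sum\nolimits_{T\ni k}x_T\ge1\Big\},\qquad F_k=e^{\kappa s}1_{A_k},\qquad A_B=\bigcap\nolimits_{k\in B}A_k .
\]
For nonempty $B$ we have $\Pb(A_B)\ge\Pb(X_B\ge1)=e^{-sc(B)}$. To obtain \eqref{=limit} it remains to show that $\Pb(A_B)\le e^{-sc(B)+o(s)}$.

In (i), subtract from $\kappa$ each coordinate of a core vector of $v$ restricted to $B$. This gives numbers $u_k$, $k\in B$, with $\sum_{k\in T}u_k\le c(T)$ for $T\subseteq B$, and with equality for $T=B$. In particular $u_k\ge c(B)-c(B\setminus\{k\})>0$. On the event $A_B$,
\[
\sum_Tc(T)X_T\ \ge\ \sum_Tc(T\cap B)X_T\ \ge\ \sum_{k\in B}u_k\sum_{T\ni k}X_T\ \ge\ c(B).
\]
Now $s\sum_Tc(T)X_T$ is a sum of a fixed number of independent standard exponentials. So it is at least $sc(B)$ with probability $e^{-sc(B)+o(s)}$.

In (ii), on the event $A_B$ the sets $T$ with $X_T=1$ cover $B$. Since $c$ is increasing and subadditive, any cover has $\sum c(T)\ge c(B)$. So all its members deliver with probability at most $e^{-sc(B)}$. The number of covers does not depend on $s$.
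\end{proof}

\subsection{Proof of Proposition \ref{p:formal}}\label{ss:formal}

\begin{proof}
We use induction on $|S|$. If $m(S)=0$, the hypothesis with $r=1$ shows that every term of \eqref{=e} vanishes. Otherwise take the $c_k$ of Lemma \ref{l:BS}, and divide each $m(B)$ by $\prod_{k\in B}c_k$. This divides each $e(C)$, $C\subseteq S$, by a positive number. So we may assume that
\begin{equation}\label{=norm}
m(B)\le1\quad(\emptyset\ne B\subseteq S),\qquad m(S)=1 .
\end{equation}

We use a multilinear form of Sahi's generating function \cite{Sahi,LS}. Work in the commutative real algebra generated by $t_k$, $k\in S$, with $t_k^2=0$, and write $t^B=\prod_{k\in B}t_k$. With sums over nonempty subsets of $S$, put
\[
\tau=\sum_kt_k,\qquad L=\sum_B(|B|-1)!\,m(B)\,t^B,\qquad G=\sum_Ce(C)\,t^C .
\]
Definition \eqref{=e} says that $1-G=\exp(-L)$. Since $-\log(1-\tau)=\sum_B(|B|-1)!\,t^B$, we obtain
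\[
1-G=(1-\tau)\exp Q,\qquad\text{where}\quad Q=\sum_B(|B|-1)!\,\big(1-m(B)\big)\,t^B .
\]
Applying the derivation $D$ given by $Dt^B=|B|\,t^B$, we get
\[
DG=\tau\exp Q-DQ+G\cdot DQ .
\]
Compare the coefficients of $t^S$. On the left we have $|S|\,e(S)$. By \eqref{=norm}, $Q$ has nonnegative coefficients, and hence so does $\tau\exp Q$. The coefficient of $t^S$ in $DQ$ is zero, because $m(S)=1$. The coefficient in $G\cdot DQ$ is
\[
\sum_{\emptyset\ne C\subsetneq S}e(C)\,|S\setminus C|!\,\big(1-m(S\setminus C)\big),
\]
which is nonnegative by induction, and is an empty sum when $|S|=1$. Thus $e(S)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sahi}}\label{ss:sahi}

\begin{proof}
Write $f_k=\int_0^\infty1_{\{f_k>s\}}\,ds$. Tonelli's theorem, applied to each term of \eqref{=e}, gives
\[
E_n(f_1,\dots,f_n)=\int_{(0,\infty)^n}E_n\big(1_{\{f_1>s_1\}},\dots,1_{\{f_n>s_n\}}\big)\,ds_1\cdots ds_n .
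\]
The indicators are increasing, and in case (i) they are log-concave. So every subfamily of them satisfies \eqref{=main}, by Theorem \ref{th:main} in case (i) and by Proposition \ref{p:two} in case (ii). By Proposition \ref{p:formal} the integrand is nonnegative.
\end{proof}

\section{Remarks}

\subsection{The Game Need Not Be Convex}

Inequalities of the form \eqref{=main} are usually derived from supermodularity, which here would read $m(B)m(C)\le m(B\cup C)m(B\cap C)$. In the language of games, a convex game has a nonempty core \cite{Shapley71}. That route is not available to us. Let $X_1,X_2$ be independent standard exponentials, and let $F_1,F_2,F_3$ be the indicators of $\{x_1\ge1\}$, $\{x_2\ge1\}$ and $\{x_1+x_2\ge1\}$. Then
\[
m(\{1,3\})\,m(\{2,3\})=e^{-2}>2e^{-3}=m(\{1,2,3\})\,m(\{3\}).
\]
The same example has $E_3(F_1,F_2,F_3)=0$, so equality in Theorem \ref{th:sahi} can occur for dependent events.

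\subsection{Gaussian Fields}

Let $(Y_z)_{z\in\mathbb Z^\ell}$ be a stationary Gaussian field with nonnegative covariances and nonsingular finite-dimensional laws. Put $P(B)=\Pb(Y_z\ge0\text{ for all }z\in B)$. As $R$ runs through growing cubes,
\[
\lim_R P(R)^{1/|R|}=\sup_BP(B)^{1/|B|},
\]
where the supremum is over \emph{all} nonempty finite sets, including those that do not tile the lattice. Indeed, $N=(1+o(1))|R|$ translates of $B$ meet $R$, and their intersections with $R$ form a $|B|$-schedule of $R$. Theorem \ref{th:main} gives $P(B)^N\le P(R)^{|B|}$, and the formula follows. This is the standard argument by which Shearer's inequality yields the infimum rule for entropy.

\subsection{What Remains}

By Propositions \ref{p:nec} and \ref{p:complete}(ii), a general proof of Sahi's conjecture cannot rest on \eqref{=main} alone. Proposition \ref{p:formal} does, however, restrict the search for a counterexample. The argument in Section \ref{ss:formal} shows that if $m(K)>0$ and $e(K)<0$, while $e(S)\ge0$ for all nonempty proper subsets $S$, then the game $\log m$ has an empty core. So in a minimal counterexample some overlapping schedule must beat the concentrated one.

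\end{document}
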